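# Two Damping Factors, Belief Propagation, and the Minima of the Bethe Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) can be unstable at a local minimum of the Bethe free energy, however strongly its messages are damped. Ikeda, Tanaka and Amari showed that the concave-convex procedure (CCCP), with its inner loop solved exactly, is stable at every nondegenerate minimum. We determine when BP has the same property, with no inner loop, if its messages and beliefs are damped by separate factors $\alpha$ and $\tau$. We find the exact threshold of $\alpha/\tau$ for every degree, clique size and interaction strength. For Boltzmann machines of degree $d$ with couplings bounded by $J$, it is $(d-2)\sinh^2J$. Above the threshold, under an explicit bound on the step size, the stable equilibria are exactly the local minima, degenerate or not, and the number of unstable modes equals the Morse index. Below it, some model has an unstable nondegenerate minimum. With sufficiently short steps, convergence from every initial point holds up to the same threshold.

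## 1 Introduction

Belief propagation (BP) approximates the marginals of a graphical model by exchanging local messages. Its equilibria are the critical points of the Bethe free energy (Yedidia et al. (2005)). Heskes (2003) showed that its stable equilibria are local minima, and that the converse fails. Watanabe & Fukumizu (2009) traced this failure to complex eigenvalues of the linearized update, which damping of the messages cannot always stabilize.

Ikeda et al. (2004) studied the question in the framework of information geometry. Their Theorem 4 states that CCCP (Yuille (2002)) is stable wherever the Hessian of the Bethe free energy is positive definite. It also gives a more restrictive stability condition for their naive $m$–constraint algorithm. The theorem is local and leaves singular Hessians undecided. Moreover, both algorithms solve the marginalization constraints exactly at every step, which in general requires an inner iteration.

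Other convergent algorithms are known. Welling & Teh (2001) and Shin (2014) solve the constraints of binary pairwise models in closed form, and Khoo et al. (2025) give a Bregman ADMM for pairwise models. The closest algorithm to ours is that of Pretti (2005), to whom the idea of damping the beliefs, and its connection with double loops, are due.

The closest stability results concern general minimax problems. There, gradient descent-ascent is stable at a nondegenerate minimax point once the ratio of its step sizes is large enough (Fiez & Ratliff (2021)). Li et al. (2022) identified the critical ratio, over all such problems, as a condition number. As we shall see, this ratio is not the critical one for the Bethe free energy.

The present paper analyzes BP with two damping factors, which costs one ordinary BP sweep per iteration. We prove three results.

1. Above an explicit threshold on the ratio of the factors, the stability theorem for CCCP holds without an inner loop. It extends to degenerate equilibria and to a count of the unstable modes (Theorem 1).
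2. The threshold cannot be lowered for any degree, clique size or interaction strength (Theorem 2).
3. With short steps, the algorithm converges globally for every ratio above the threshold, and generically to a local minimum (Theorem 3).

None of the conditions depends on the number of variables or on the smallest eigenvalue of the Hessian.

Section 2 fixes the setting, section 3 defines the algorithm, and section 4 collects facts on the free energy. The three theorems are in section 5. Section 6 treats larger alphabets, and section 7 lists what remains open. The Appendix constructs the Lyapunov function used for Theorem 3.

## 2 Problem and Geometrical Setting

### 2.1 Model and Submanifolds

We use the notation of Ikeda et al. (2004). For $x\in\{-1,+1\}^n$, let

$$q(x)\propto\exp\Big[h\cdot x+\sum_{r=1}^Lc_r(x)\Big].$$

The function $c_r$ depends on the variables in a clique $V_r$, where $2\le|V_r|\le k$. Variable $i$ belongs to $d_i$ cliques, where $1\le d_i\le d$. Let $M$ bound every $|h_i|$ and $|c_r(x)|$. When $k=2$, we move linear terms into $h$ and write $c_r=J_rx_ix_j$ with $0<|J_r|\le J$.

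The submanifolds $M_0$ and $M_r$ consist of the distributions

$$p_0(x;\theta)=e^{(h+\theta)\cdot x-\psi_0(\theta)},\qquad p_r(x;\zeta_r)=e^{(h+\zeta_r)\cdot x+c_r(x)-\psi_r(\zeta_r)}.$$

Their means are $\eta_0(\theta)$ and $\eta_r(\zeta_r)$. The standard deviation of $x_i$ under $p_0$ is $\sigma_i=1/\cosh(h_i+\theta_i)$. The $m$–projection $\pi_{M_0}\circ p$ is the parameter $\theta$ for which $p_0$ has the same mean as $p$. The BP message of clique $r$ is

$$g_r(\zeta_r)=\pi_{M_0}\circ p_r(x;\zeta_r)-\zeta_r .$$

It vanishes outside $V_r$, depends only on the components of $\zeta_r$ in $V_r$, and satisfies $|g_{ri}|\le M$.

We write $E$ for an identity matrix. The matrix $B$ copies a vector on the variables to the pairs $(r,i)$ with $i\in V_r$, so that $(B\theta)_{ri}=\theta_i$ and $B^TB=\operatorname{diag}(d_i)$.

### 2.2 Strength of Interactions

Let $E+R_r$ be the correlation matrix of $(x_i)_{i\in V_r}$ under $p_r$, and let $R$ be the block diagonal matrix of the $R_r$. Fix $a\in(0,1)$ such that $R_r\succeq-aE$ for all $r$ and $\zeta_r$.

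Such a number always exists. Indeed, $p_r(x;\zeta)/p_0(x;\zeta)$ lies between $e^{-2M}$ and $e^{2M}$. The variances of any function under the two distributions therefore differ by at most a factor $e^{2M}$, and $a=1-e^{-4M}$ is admissible.

For $k=2$ we can take $a=\tanh J$. Here $g_{ri}=\operatorname{artanh}[\tanh J_r\tanh(h_j+\zeta_{rj})]$ has slope at most $\tanh J$ in absolute value, and the squared correlation is the product of the slopes in the two directions.

Since $R_r$ has trace zero, its spectrum lies in $[-a,b]$ with $b=(k-1)a$. Hence

$$(R+aE)(R-bE)\preceq0. \tag{2.1}$$

The threshold will be

$$\Lambda(d)=\frac{(d-2)ab+b-a}{P},\qquad P=(1-a)(1+b). \tag{2.2}$$

Note that $\Lambda(d)-1=[(d-1)ab-1]/P$. For $k=2$, we have $\Lambda(d)=(d-2)\sinh^2J$.

## 3 BP with Two Damping Factors

The state is $X=(\theta,\xi)$, where $\xi_r$ is a message supported on $V_r$, and we put $\zeta_r=\theta-\xi_r$. Throughout the paper, the damping factors satisfy $0<\tau_i\le\alpha\le1$, and $\gamma_i=\alpha/\tau_i$.

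**BP with two damping factors**

1. *Choose $\theta^0$ and $\xi^0$.*
2. *Compute the BP messages $g_r^t=g_r(\theta^t-\xi_r^t)$.*
3. *Set*
$$\xi^{t+1}_r=(1-\alpha)\xi_r^t+\alpha g_r^t,\qquad \theta_i^{t+1}=(1-\tau_i)\theta_i^t+\tau_i\sum_rg_{ri}^t, \tag{3.1}$$
*and return to step 2.*

Define the residuals

$$u_r=g_r(\theta-\xi_r)-\xi_r,\qquad e=B^T\xi-\theta,\qquad f=e+B^Tu .$$

Since $\eta_r(\zeta_r)=\eta_0(\theta+u_r)$, the $m$–condition is $u=0$. The $e$–condition is $e=0$. The increments in equation 3.1 are $\alpha u$ and $\tau_if_i$, so its fixed points are exactly the equilibria of BP.

If $\tau_i=\alpha$ and $e=0$ initially, the algorithm is ordinary damped BP. If instead $u=0$ were solved before each update of $\theta$, we would obtain the explicit $m$–constraint scheme of Ikeda et al. (2004). Equation 3.1 replaces that solution by a single sweep.

## 4 Free Energy

### 4.1 Gradient and Hessian

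In our variables, the free energy of Ikeda et al. (2004, equation 4.4) is

$$F(\theta,\xi)=-\psi_0(\theta)-\sum_r[\psi_r(\theta-\xi_r)-\psi_0(\theta)]-e\cdot\eta_0(\theta).$$

It is real analytic and is a sum of local terms. Differentiation gives

$$\frac{\partial F}{\partial\xi_{ri}}=\eta_{0i}(\theta+u_r)-\eta_{0i}(\theta),\qquad \frac{\partial F}{\partial\theta_i}=-\sigma_i^2e_i-\sum_r\frac{\partial F}{\partial\xi_{ri}}. \tag{4.1}$$

The function $F$ is strictly concave in $\xi$ and is maximal at $u=0$. Its maximum $F_\beta(\theta)$ is the Bethe free energy under the $m$–condition.

Near an equilibrium $X^*=(\theta^*,\xi^*)$, we use the coordinates $\sigma_i^*(\theta_i-\theta_i^*)$ and $\sigma_i^*(\xi_{ri}-\xi_{ri}^*)$. In these coordinates the derivative of $g_r$ is $R_r$, and the Hessian of $F_\beta$ is

$$H=E-B^TR(E+R)^{-1}B. \tag{4.2}$$

This is the matrix $LK-(L-1)E$ of Ikeda et al. (2004). Their stability condition for CCCP is $H\succ0$.

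### 4.2 Descent of Analytic Functions

We use the following standard argument twice (Absil et al. (2005); Absil & Kurdyka (2006)).

**Lemma 1.** *Let $X^*$ be a fixed point of a continuous map, and let $V$ be real analytic near $X^*$ with $V(X^*)=0$. Consider orbits whose steps $v^t=X^{t+1}-X^t$ satisfy, near $X^*$ and for fixed $c,C>0$,*

$$V(X^{t+1})\le V(X^t)-c|v^t|^2,\qquad|\nabla V(X^t)|\le C|v^t|.$$

*Let $U$ be a small neighborhood of $X^*$. An orbit that starts close enough to $X^*$, and on which $V\ge0$ while it is near $X^*$, stays in $U$ and converges. An orbit with $V(X^0)<0$ leaves $U$.*

*Proof.* The Łojasiewicz inequality gives $|V|^{1-\vartheta}\le C'|\nabla V|$ on $U$, for some $\vartheta\in(0,1)$. In the first case, concavity of $V\mapsto V^\vartheta$ yields

$$|v^t|\le C''[V(X^t)^\vartheta-V(X^{t+1})^\vartheta],$$

so the orbit has length at most $C''V(X^0)^\vartheta$. In the second case, $|\nabla V|$ is bounded below as long as the orbit is in $U$. Then $V$ falls by a fixed amount at each step, which cannot continue forever. □

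## 5 Stability and Convergence

### 5.1 Variational Equation

Let $A$ be the Jacobian of equation 3.1 at an equilibrium, and let $D_\tau=\operatorname{diag}(\tau_i)$. Then

$$A=E+\begin{pmatrix}D_\tau(B^TRB-E)&-D_\tau B^TR\\ \alpha RB&-\alpha(E+R)\end{pmatrix}.$$

Put $\mu=1-\alpha+\alpha\nu$. When $\nu E+R$ is invertible, a Schur complement gives

$$\det(\mu E-A)=\det[\alpha(\nu E+R)]\,\det D_\tau\,\det T(\nu), \tag{5.1}$$

where

$$T(\nu)=(\nu-1)\operatorname{diag}(\gamma_i)+E-\nu B^TR(\nu E+R)^{-1}B .$$

For real $\nu\ge1$, the matrix $T(\nu)$ is symmetric. It equals $H$ at $\nu=1$ and is positive definite for large $\nu$. Its derivative is

$$T'(\nu)=\operatorname{diag}(\gamma_i)-B^TR^2(\nu E+R)^{-2}B. \tag{5.2}$$

The threshold enters through the next lemma.

**Lemma 2.** *Assume $\gamma_i>\Lambda(d_i)$ for all $i$. Let $|\nu|\ge1$, where $\nu$ is not a negative real number, and let $T(\nu)y=0$ with $y\ne0$. Then $\nu$ is real and $y^*T'(\nu)y>0$.*

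*Proof.* Normalize $|y|=1$, and put $\bar\gamma=\sum\gamma_i|y_i|^2$ and $\bar d=\sum d_i|y_i|^2$. Then $\bar\gamma\ge1$, and $\bar\gamma>\Lambda(\bar d)$ because $\Lambda$ is affine. Let $z=(\nu E+R)^{-1}By$, and define the real numbers $m_j=z^*R^jz$. The identities $y^*T(\nu)y=0$ and $|By|^2=\bar d$ read

$$\bar\gamma(\nu-1)+1=|\nu|^2m_1+\nu m_2,\qquad \bar d=|\nu|^2m_0+2m_1\operatorname{Re}\nu+m_2. \tag{5.3}$$

If $\nu$ is not real, the imaginary part of the first identity gives $m_2=\bar\gamma$. If $\nu$ is real, then $y^*T'(\nu)y=\bar\gamma-m_2$. It therefore suffices to rule out $m_2\ge\bar\gamma$.

Suppose that $m_2\ge\bar\gamma$, and put

$$m=-|\nu|^2m_1=\bar\gamma-1+\nu(m_2-\bar\gamma).$$

In both cases, $0\le m_2-1\le m\le|\nu|(m_2-1)$. Equation 2.1 gives $m_2\le(b-a)m_1+ab\,m_0$. We multiply this by $|\nu|^2\ge1$ and eliminate $m_0$ by equation 5.3:

$$\begin{aligned}m_2&\le-(b-a)m+ab\Big(\bar d-m_2+\frac{2m\operatorname{Re}\nu}{|\nu|^2}\Big)\\&\le-(b-a)(m_2-1)+ab(\bar d+m_2-2).\end{aligned}$$

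Rearranging gives $m_2\le\Lambda(\bar d)<\bar\gamma$, a contradiction. □

### 5.2 Stable Equilibria and Local Minima

Overshooting is excluded by a separate bound, for which we define

$$\Gamma(d)=1+\frac{da(2-\alpha)}{2-\alpha+\alpha a}.$$

**Theorem 1.** *Suppose that $\alpha(1+b)<2$ and that, for all $i$,*

$$\frac{\alpha}{\tau_i}>\Lambda(d_i),\qquad\frac2{\tau_i}>\Gamma(d_i). \tag{5.4}$$

*Then the following hold at every equilibrium.*

1) *Every eigenvalue of $A$ outside the open unit disk is real and at least $1$. Counted with multiplicity, the eigenvalues greater than $1$ are as many as the negative eigenvalues of $H$. The eigenvalue $1$ has multiplicity $\dim\ker H$.*

2) *The equilibrium is stable in the sense of Lyapunov if and only if $\theta^*$ is a local minimum of $F_\beta$. If $H\succ0$, nearby orbits converge to it geometrically.*

The second inequality in equation 5.4 holds at every interaction strength when $\tau_i\le2/(d_i+1)$. The condition $\alpha(1+b)<2$ holds when $\alpha\le2/k$.

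*Proof of 1).* Let $|\mu|\ge1$. Then $|\nu|\ge1$. The spectrum of $E-\alpha(E+R)$ lies in $(-1,1)$, so $\nu E+R$ is invertible. By equation 5.1, we need only locate the zeros of $\det T$. Lemma 2 excludes nonreal zeros.

If $\mu\le-1$, then $\nu=-t$ with $t\ge2/\alpha-1>b$. The function $\rho\mapsto\nu\rho/(\nu+\rho)$ increases on $[-a,b]$, and hence

$$T(-t)\preceq\operatorname{diag}\Big(1-\gamma_i(t+1)+\frac{d_iat}{t+a}\Big).$$

The $i$-th entry is negative exactly when $[\gamma_i+(\gamma_i-1)/t](t+a)>d_ia$. The left side increases for $t\ge1$. At $t=2/\alpha-1$, the inequality is $2/\tau_i>\Gamma(d_i)$. Thus there is no eigenvalue $\mu\le-1$.

Now let $T(\nu_0)$ be singular, with $\nu_0\ge1$. The Schur complement of $T(\nu)$ on $\ker T(\nu_0)$ is $(\nu-\nu_0)T'(\nu_0)+O(|\nu-\nu_0|^2)$, restricted to that kernel. By Lemma 2, $T'(\nu_0)$ is positive definite there. So $\det T$ vanishes to order $\dim\ker T(\nu_0)$, and that many eigenvalues of $T$ cross zero upward. Counting the crossings between $T(1)=H$ and large $\nu$ proves the claim.

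*Proof of 2).* Part 1 settles the cases where $H$ is positive definite or has a negative eigenvalue. Let $H\succeq0$ be singular, and normalize $X^*=0$ and $F(0)=0$.

By equation 4.1, the step $v$ of the algorithm at $X$ satisfies

$$\nabla F(X)=-(\Omega+o(1))v,\qquad\Omega=\operatorname{diag}(D_\tau^{-1},-\alpha^{-1}E), \tag{5.5}$$

as $X\to0$. By part 1, the center subspace of $A$ is

$$Z=\ker\nabla^2F(0)=\{(y,R(E+R)^{-1}By)\mid Hy=0\}.$$

On $Z$, the quadratic form of $\Omega$ is $\alpha^{-1}y^TT'(1)y$, which is positive definite by Lemma 2.

The remaining eigenvalues of $A$ lie inside the unit disk. There is therefore a locally invariant $C^2$ center manifold $\mathcal C$ tangent to $Z$, and the equilibrium is stable if and only if it is stable within $\mathcal C$ (Carr (1981), section 2.8). A step $v$ within $\mathcal C$ lies at distance $o(|v|)$ from $Z$. Hence

$$F(X+v)-F(X)=-v^T\Omega v+o(|v|^2)\le-c|v|^2 .$$

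By Lemma 1, the equilibrium is stable if and only if $F\ge0$ on $\mathcal C$ near $0$.

It remains to compare this condition with minimality of $F_\beta$. Let $Y$ be the complement of $Z$ formed by the states whose $\theta$ component is orthogonal to $\ker H$. The form $\nabla^2F(0)$ is nondegenerate on $Y$. So, for small $z\in Z$, the equation $\nabla_YF(z+y)=0$ has a unique small solution $y_0(z)\in Y$. Put $F_0(z)=F(z+y_0(z))$.

The function $F_0$ is obtained by maximizing over $\xi$ and then minimizing over the directions in which $H$ is positive. Thus $\theta^*$ is a local minimum of $F_\beta$ if and only if $F_0\ge0$ near $0$. The gradient and Hessian of $F_0$ vanish at $0$.

Write the points of $\mathcal C$ as $X=z+y_1(z)$ with $y_1(z)\in Y$, and put $F_1(z)=F(X)$. Equation 5.5 and the positivity of $\Omega$ on $Z$ give $|\nabla F(X)|=O(|\nabla_ZF(X)|)$. Therefore

$$|y_1-y_0|=O(|\nabla_YF(X)|)=O(|\nabla_ZF(X)|)=O(|\nabla F_0(z)|)+o(|y_1-y_0|).$$

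It follows that $|F_1-F_0|\le C|\nabla F_0|^2$ for some $C$. Let $\tilde z=z-8C\nabla F_0(z)$. Since $\nabla^2F_0(0)=0$, for small $z$ we have

$$|\nabla F_0(\tilde z)|\le2|\nabla F_0(z)|,\qquad F_0(\tilde z)\le F_0(z)-4C|\nabla F_0(z)|^2 .$$

These imply $F_1(\tilde z)\le F_0(z)$ and $F_0(\tilde z)\le F_1(z)$. Thus $F_0$ is nonnegative near $0$ if and only if $F_1$ is. □

### 5.3 Sharpness of the Threshold

**Theorem 2.** *Fix $d,k\ge2$, $a\in(0,1)$ and $0<\tau\le\alpha\le1$. Suppose that $\alpha/\tau<\Lambda(d)$, or that $k=2$ and $2/\tau<\Gamma(d)$. Then some model with parameters $d,k,a$ has an equilibrium with $H\succ0$ that is unstable for equation 3.1 with $\tau_i=\tau$.*

*Proof.* Consider the first case. Here $\Lambda(d)>1$, so $(d-1)ab>1$. We construct models in which $H$ is barely positive definite. The interpolation on graphs of large girth follows an idea used by Alon & Wei (2023) for adjacency spectra.

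*The models.* Let $\ell$ be large. Take a factor graph of girth greater than $4\ell+2$ in which all variables have degree $d$ and all cliques have size $k$. Such graphs exist (Füredi et al. (1995)). Choose $N_{ri}\in[-1,1]$ for $i\in V_r$, set $N_{ri}=0$ otherwise, and let

$$h=0,\qquad c_r(x)=\ln\cosh\sum_{i\in V_r}\beta_{ri}x_i,\qquad\tanh\beta_{ri}=\sqrt a\,N_{ri}.$$

Then $p_r$ is the marginal of a star with a hidden binary center $x_0$. For any $\zeta_r$, the squared correlation of $x_0$ and $x_i$ is at most $a$, by the pairwise bound of section 2.2. The mean conditional variance of $x_i$ given $x_0$ is thus at least $(1-a)\operatorname{Var}x_i$. Since the $x_i$ are independent given $x_0$, we get $R_r\succeq-aE$.

By symmetry, $X=0$ is an equilibrium. There $(R_r)_{ij}=aN_{ri}N_{rj}$ for $i\ne j$.

*The interpolation.* If $N_{ri}=\pm1$ for all $i\in V_r$, equation 4.2 becomes

$$H=\frac aP(\omega E-N^TN),\qquad\omega=\frac1a+(d-1)+(k-1)+(d-1)(k-1)a .$$

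From $(d-1)ab>1$ we obtain

$$(\sqrt{d-1}+\sqrt{k-1})^2<\omega<dk.$$

Every graph has a signing whose eigenvalues are at most the spectral radius of its universal cover (Marcus et al. (2015), Theorem 5.3). Applied to the bipartite factor graph, this gives signs with $\|N\|\le\sqrt{d-1}+\sqrt{k-1}$, and then $H\succ0$. With all signs positive, $\|N\|^2=dk$ and $H$ has a negative eigenvalue.

Move continuously from the first signing to the second, one entry at a time. At some point, the smallest eigenvalue $\epsilon$ of $H$ lies in $(0,\ell^{-2}]$. At that point all entries are $\pm1$, except possibly in one clique $r_0$. Let $y$ be a unit eigenvector for $\epsilon$.

*The exceptional clique.* Fix $i\in V_{r_0}$. Call two variables adjacent if they share a clique, and put

$$\chi_j=\max(0,1-\operatorname{dist}(i,j)/\ell),\qquad v_j=\chi_jy_j.$$

The absolute row sums of $H$ are bounded independently of $\ell$, so

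$$v^THv=\epsilon|v|^2-\tfrac12\sum_{j,l}H_{jl}(\chi_j-\chi_l)^2y_jy_l=O(\ell^{-2}).$$

The cliques meeting the support of $v$ form a tree. On a tree the Bethe free energy is exact, and its Hessian is the inverse of the correlation matrix $\Sigma$ of the tree model. Thus $v^THv=v^T\Sigma^{-1}v\ge v_i^2$, by the Cauchy–Schwarz inequality and $\Sigma_{ii}=1$. We conclude that $y_i^2=O(\ell^{-2})$ on $V_{r_0}$.

*Instability.* Let $S=R(E+R)^{-1}$. For $r\ne r_0$, the eigenvalues of $S_r$ are $b/(1+b)$ and $-a/(1-a)$. Therefore

$$PS_r^2=(b-a-2ab)S_r+abE .$$

Since $y^TB^TSBy=1-\epsilon$ and $|By|^2=d$, we obtain $y^TB^TS^2By=\Lambda(d)+O(\ell^{-2})$. By equation 5.2,

$$y^TT(1)y\to0,\qquad y^TT'(1)y\to\alpha/\tau-\Lambda(d)<0 .$$

The norm of $T''$ on $[1,\infty)$ is bounded independently of $\ell$. Hence $y^TT(\nu)y<0$ for some $\nu>1$ when $\ell$ is large. As $T$ is eventually positive definite, it is singular at some $\nu>1$. Equation 5.1 gives an eigenvalue $\mu>1$.

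For the second case, take the complete graph on $d+1$ vertices with $h=0$ and $\tanh J_r=-a$. At $X=0$, the eigenvalues of $H$ are

$$\frac{1-a+(d-1)a^2}{1-a^2}\quad\text{and}\quad\frac{1+(d-1)a}{1-a},$$

and both are positive. The constant vector is an eigenvector of $T(\nu)$. Its eigenvalue is $\Gamma(d)-2/\tau>0$ at $\nu=1-2/\alpha$, and it tends to $-\infty$ as $\nu\to-\infty$. Hence $A$ has an eigenvalue $\mu<-1$. □

For Boltzmann machines, Theorems 1 and 2 determine the whole admissible region in $0<\tau\le\alpha\le1$, apart from its boundary. With undamped messages, $\alpha=1$, the region is

$$\frac1\tau>\max\Big\{(d-2)\sinh^2J,\ \frac12+\frac d4\big(1-e^{-2J}\big)\Big\}.$$

The complete graph in the proof allows two comparisons. First, the explicit scheme of Ikeda et al. (2004) requires $\Delta t<2(1-a)/[1+(d-1)a]$ on it. This is more restrictive than both bounds above, although that scheme solves the $m$–condition exactly. Second, the condition number of Li et al. (2022) for $F$, in our coordinates, is at least $(1+da)/(1-a)$ on it. This exceeds $\Lambda(d)$ by more than the factor $1+1/a$.

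### 5.4 Global Convergence

For the global result we limit the length of each step in the Fisher metric.

**Limited algorithm**

*In step 3, truncate the increment $\tau_if_i$ of $\theta_i$ to the interval $[-\delta/\sigma_i,\delta/\sigma_i]$.*

The limit is inactive near every equilibrium, so Theorems 1 and 2 apply unchanged.

**Theorem 3.** *Assume the conditions of Theorem 1, with $\gamma_i\ge\lambda^2\max\{1,\Lambda(d_i)\}$ for all $i$ and some $\lambda\in(1,2]$. Assume also one of the following:*

- *(a) $2dk^2\alpha^2\le\lambda-1$;*
- *(b) $2ab(1-\tau_i/\alpha)\ge P$ for all $i$, and either $k=2$ or $\alpha\le1/k$.*

*Then there is $\delta_0>0$, depending only on $d,k,M,a,\alpha,\lambda$, such that the following hold for $0<\delta\le\delta_0$.*

1) *The limited algorithm converges to an equilibrium from every initial point.*

2) *For almost every initial point, $H\succeq0$ at the limit.*

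3) *For almost every $h$, and then almost every initial point, the limit is a local minimum of $F_\beta$ with $H\succ0$, and the convergence is geometric.*

Case (a) covers every ratio above $\max\{1,\Lambda\}$, once both damping factors are scaled down. Case (b) allows undamped messages: for a Boltzmann machine with $\sinh J\ge1$, it holds with $\alpha=1$ and $\tau_i\le1/2$.

*Proof of 1).* Let $\mathcal K$ be the box $|\xi_{ri}|\le M+1$, $|\theta_i|\le dM+1$. Each coordinate moves toward $g_{ri}$ or $\sum_rg_{ri}$ without passing it. A coordinate outside its interval moves by at least $\min(\tau_i,\delta)$. Thus every orbit enters $\mathcal K$ and stays there. On $\mathcal K$, each increment of $\theta_i$ is $O(\delta)$.

We next show that

$$\limsup_{t\to\infty}\|u^t\|_\infty=O(\sqrt\delta). \tag{5.6}$$

If $k=2$, the slope bound of section 2.2 gives

$$\|u^{t+1}\|_\infty\le(1-\alpha+\alpha a)\|u^t\|_\infty+O(\delta),$$

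which suffices.

Otherwise $\alpha k\le1$. Let $G_r(\theta,\xi_r)$ be the excess of $\psi_r(\theta-\xi_r)+\xi_r\cdot\eta_0(\theta)$ over its minimum in $\xi_r$. The minimizer satisfies $\xi_r=g_r$, so it lies in the box. On $\mathcal K$, the function $G_r$ is smooth and strongly convex in $\xi_r$, comparable to $|u_r|^2$, and Lipschitz in $\theta$.

Adding $u_{ri}$ to the single coordinate $\xi_{ri}$ minimizes $G_r$ in that coordinate, and lowers it by at least a constant times $u_{ri}^2$. The actual update is a convex combination of these $|V_r|$ moves and no move. Hence $G_r^{t+1}\le(1-c)G_r^t+O(\delta)$, which proves equation 5.6.

The Appendix constructs a continuous function $V$ such that

$$V(X^{t+1})\le V(X^t)-cQ(X^t) \tag{5.7}$$

on $\mathcal K$, whenever $\delta$ and $\|u^t\|_\infty$ are small enough. Here $Q$ is continuous, nonnegative, and zero only at equilibria. Near an equilibrium, $V$ is analytic, $Q$ is comparable to the squared length of the step, and $|\nabla V|=O(\sqrt Q)$.

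By equation 5.6, equation 5.7 holds for all large $t$. Hence $Q(X^t)\to0$, and any limit point $X^*$ is an equilibrium. Since $V(X^t)$ decreases to $V(X^*)$, Lemma 1 gives $X^t\to X^*$.

*Proof of 2).* We follow the argument of Lee et al. (2019). If $H$ has a negative eigenvalue, then $A$ has an eigenvalue greater than $1$. In a small ball around that equilibrium, two orbits whose difference lies in the unstable cone separate exponentially. The points whose orbits never leave the ball therefore lie in a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover all these equilibria. It remains to show that preimages of null sets are null.

At every point the update agrees with one of $3^n$ globally analytic maps, in which the increment of $\theta_i$ is $\tau_if_i$ or $\pm\delta\cosh(h_i+\theta_i)$. It suffices to show that none of their Jacobian determinants vanishes identically. Set $\theta=-h$, and note that $\tau_i<1$.

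If $\alpha<1$, let all $\zeta_{ri}\to+\infty$. The derivatives of $g_r$ tend to zero, and the Jacobian tends to a diagonal matrix with entries $1$, $1-\tau_i$ and $1-\alpha$. If $\alpha=1$, then $k=2$. With $(\theta,\zeta)$ as input variables, the Jacobian is block triangular. One diagonal block has entries $1$ or $1-\tau_i$. The other is the derivative of $g$, which is invertible because $J_r\ne0$.

*Proof of 3).* As a function of $\eta_0$, the free energy $F_\beta$ depends on $h$ only through the term $-h\cdot\eta_0$. By Sard's theorem, all its critical points are nondegenerate for almost every $h$. Part 2 and Theorem 1 finish the proof. □

Since $\delta_0$ does not depend on the $\tau_i$, the limit is inactive on $\mathcal K$ when every $\tau_i\le\delta_0/(2dM+1)$. Theorem 3 then holds for equation 3.1 itself.

## 6 Extension

Theorem 1 holds for arbitrary finite alphabets. Replace $x_i$ by a minimal sufficient statistic for the positive distributions on its alphabet, and replace $\sigma_i$ by the square root of its covariance matrix. Then $R_r$ is symmetric with zero diagonal blocks. We again choose $a<1$ with $R_r\succeq-aE$.

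Only the upper bound in equation 2.1 needs a new argument. Let $m=|V_r|$, and let $U$ multiply the $j$-th block by $e^{2\pi\mathrm ij/m}$. Then $\sum_{l=0}^{m-1}U^lR_rU^{-l}=0$, so

$$R_r=-\sum_{l=1}^{m-1}U^lR_rU^{-l}\preceq(k-1)aE .$$

Sections 5.1 and 5.2 now apply without change. Since binary models are a special case, the threshold is sharp in this class too.

## 7 Conclusion

The stability of CCCP at the minima of the Bethe free energy can be had with one BP sweep per iteration, provided that the beliefs move more slowly than the messages by a factor above $\Lambda(d)$. No smaller factor works for all models. With short steps, the same factor also gives global convergence.

Several questions remain. We have not treated equality in equation 5.4, and we have proved its second inequality necessary only for pairwise models. The constant $\delta_0$ is independent of the size of the graph, but we have not computed it. We also do not know whether global convergence holds up to the threshold when the steps are not limited.

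## Appendix: A Lyapunov Function

We prove equation 5.7. The method of combining a sector inequality with convexity inequalities comes from control theory (Zames & Falb (1968); Lessard et al. (2016)).

**Notation.** In this Appendix, $u_{ri}$, $e_i$ and $f_i$ denote the residuals multiplied by the current $\sigma_i$. The normalized increment of $\theta_i$ is $s_i$, the truncation of $\tau_if_i$ to $[-\delta,\delta]$. Put

$$w=\alpha u,\qquad y=Bs,\qquad Q=|u|^2+f\cdot s\ge|u|^2+|s|^2 .$$

A prime denotes the value at the next iterate, and $\Delta$ denotes the forward difference. We assume $X\in\mathcal K$ and $\delta,\|u\|_\infty\le\varepsilon$. Constants in $O(\cdot)$ depend only on $d,k,M,a,\alpha$.

We write $Y_1\lesssim Y_2$ if $Y_1\le Y_2+\Delta W+O(\varepsilon Q)$. Here $W$ is a continuous function of the state which, near each equilibrium, is a quadratic form in $u$ and $e$.

**Basic relations.** Let $\ell_i$ be the sum of $|s_j|+|u_{rj}|$ over the cliques $r$ containing $i$ and over $j\in V_r$. Let $\rho_i=|s_i|(|f_i|+\ell_i)$. Then $\ell_i$ and $\rho_i$ are $O(\varepsilon)$, while $\sum\ell_i^2$ and $\sum\rho_i$ are $O(Q)$. Also

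$$\sigma_i'/\sigma_i=1+O(|s_i|),\qquad u'_{ri}=O(\ell_i),\qquad\Delta f_i=O(\ell_i).$$

With $v=\Delta u+w$, we have

$$\Delta F=\tfrac12(u+u')\cdot w-\tfrac12(f+f')\cdot s+O(\varepsilon Q), \tag{A.1}$$

$$v_{ri}=[R(y-w)]_{ri}+O(\ell_i^2), \tag{A.2}$$

$$\Delta e_i=(B^Tw)_i-s_i+O(\rho_i),\qquad\Delta f_i=(B^Tv)_i-s_i+O(\rho_i). \tag{A.3}$$

Equation A.1 is the trapezoidal rule. Its error is $O(\sum\ell_i^3)$ because $F$ is a sum of local terms, and by equation 4.1 the partial derivatives of $F$ are $\sigma_iu_{ri}+O(\ell_i^2)$ and $-\sigma_if_i+O(\ell_i^2)$. Equation A.2 is the Taylor expansion of $g_r$, whose normalized derivative is $R_r+O(|u_r|)$. Equation A.3 is exact before normalization.

For $\kappa>0$, define the Huber function $\phi_\kappa(t)=\max_{|z|\le\delta}(tz-\kappa z^2/2)$. Its derivative $\dot\phi_\kappa(t)$ is the truncation of $t/\kappa$ to $[-\delta,\delta]$. Strong concavity of the maximand gives

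$$\phi_\kappa(t_2)\ge\phi_\kappa(t_1)+\dot\phi_\kappa(t_1)(t_2-t_1)+\tfrac\kappa2[\dot\phi_\kappa(t_2)-\dot\phi_\kappa(t_1)]^2. \tag{A.4}$$

**Change of the free energy.** Put $n_i=f_i-s_i/\tau_i$. This number has the sign of $s_i$ and vanishes unless $|s_i|=\delta$. Hence $n'\cdot s\ge-n'\cdot s'$, and so $(n+n')\cdot s\ge-\Delta(n\cdot s)$. We also have

$$w'\cdot w\le|w|^2+\tfrac12\Delta|w|^2,\qquad s_i's_i=s_i^2+\tfrac12\Delta(s_i^2)-\tfrac12(\Delta s_i)^2.$$

Equation A.1 therefore gives

$$\alpha\Delta F\lesssim|w|^2-\sum_i\gamma_is_i^2+\tfrac14\sum_i\gamma_i(\Delta s_i)^2. \tag{A.5}$$

**Two cross terms.** Convexity gives $s_i\Delta f_i\le\Delta\phi_{1/\tau_i}(f_i)$. By equation A.3,

$$v\cdot y\lesssim|s|^2. \tag{A.6}$$

To estimate $w\cdot y$, fix a variable and drop its index. Let

$$\kappa=(\gamma-1)/\alpha>0,\qquad\phi=\phi_\kappa,\qquad t=f-s/\alpha.$$

Then $s=\dot\phi(t)$. The contribution of this variable to $w\cdot y$ is $\alpha s(f-e)=s^2+\alpha s(t-e)$. Put $\tilde e=(1-\alpha)e+\alpha t$, so that $\tilde e=e'+O(\rho)$ by equation A.3.

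Apply equation A.4 to the pairs $(t_1,t_2)=(t,e)$, $(\tilde e,t)$ and $(\tilde e,e)$, with weights $\alpha$, $\alpha$ and $1-\alpha$. The sum gives

$$\alpha s(t-e)\ge\phi(\tilde e)-\phi(e)+\tfrac{\alpha\kappa}2\big\{[s-\dot\phi(e)]^2+[s-\dot\phi(\tilde e)]^2\big\}.$$

Replacing $\tilde e$ by $e'$ costs $O(\delta\rho)$, since $|\dot\phi|\le\delta$ and $\dot\phi$ is $1/\kappa$–Lipschitz. The first square differs from $[s'-\dot\phi(e')]^2$ by a forward difference, and

$$[s'-\dot\phi(e')]^2+[s-\dot\phi(e')]^2\ge\tfrac12(\Delta s)^2.$$

Summing over the variables, we obtain

$$|s|^2+\tfrac14\sum_i(\gamma_i-1)(\Delta s_i)^2\lesssim w\cdot y. \tag{A.7}$$

**Sector inequality.** Equations 2.1 and A.2 give

$$[v+a(y-w)]\cdot[v-b(y-w)]\le O(\varepsilon Q).$$

Let $\beta=1-\alpha(2+b-a)/2$. We have $\beta\ge0$ if $k=2$, and $\beta\ge1/2$ if $\alpha k\le1$. Since $2w\cdot\Delta u=\alpha(\Delta|u|^2-|\Delta u|^2)$, the left side above equals

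$$P|w|^2+\beta|\Delta u|^2+(1-\beta)\Delta|u|^2-(b-a)\,v\cdot y+2ab\,w\cdot y-ab\sum_id_is_i^2 .$$

Substituting equations A.6 and A.7 yields

$$|w|^2+\frac\beta P|\Delta u|^2\lesssim\sum_i\Lambda(d_i)s_i^2-\frac{ab}{2P}\sum_i(\gamma_i-1)(\Delta s_i)^2. \tag{A.8}$$

**Combination.** Add $\lambda$ times equation A.8 to equation A.5. Since $\gamma_i-\lambda\Lambda(d_i)\ge\lambda-1$,

$$\alpha\Delta F\lesssim-(\lambda-1)(|w|^2+|s|^2)-\frac\beta P|\Delta u|^2+\frac14\sum_i\Big[\gamma_i-\frac{2ab}P(\gamma_i-1)\Big](\Delta s_i)^2 .$$

In case (b), the last sum is nonpositive. In case (a), we use $|\Delta s_i|\le\tau_i|\Delta f_i|$, $\gamma_i\tau_i^2\le\alpha^2$ and equation A.3 to get

$$\tfrac14\sum_i\gamma_i(\Delta s_i)^2\le\alpha^2d\,(|w|^2+|\Delta u|^2+|s|^2)+O(\varepsilon Q).$$

Here $\alpha^2d\le(\lambda-1)/2$, and $\alpha^2d\le1/(2k)\le\beta/P$. In both cases, therefore,

$$\alpha\Delta F\lesssim-\tfrac12(\lambda-1)(|w|^2+|s|^2). \tag{A.9}$$

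Equation A.1 also gives $\Delta F\le-f\cdot s+O(|u|^2+|s|^2)+O(\varepsilon Q)$. Add a sufficiently small multiple $c_1>0$ of this inequality to equation A.9. For a function $W$ of the stated kind, we obtain

$$\Delta[(\alpha+c_1)F+W]\le-2cQ+O(\varepsilon Q),$$

where $c>0$ depends only on $d,k,M,a,\alpha,\lambda$. For small $\varepsilon$, this is equation 5.7 with $V=(\alpha+c_1)F+W$.

Near an equilibrium no truncation occurs. There $V$ is analytic, and $Q$ is comparable both to $|u|^2+|e|^2$ and to the squared length of the step. Equation 4.1 and the form of $W$ bound $|\nabla V|$ by a multiple of $\sqrt Q$. □
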